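# A NOTE ON QUASI-CONVEX LOSSES IN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caponnetto proved that on the real line the squared loss is essentially the only convex loss whose target is always the mean. We consider finite losses defined on the whole of an arbitrary real vector space and minimized by the mean of every distribution with at most two atoms. We show that if such a loss is quasi-convex in the prediction, even only up to an error sublinear in the output, then, apart from a function of the output alone, it is a squared seminorm or a Bregman loss of a single linear functional. No continuity or measurability is assumed. In particular, in dimension at least two, only quadratic losses are quasi-convex and have the regression function as their unique target for all finitely supported distributions.

A loss $V(f,y)=V_y(f)$ is suitable for regression if its expectation is minimized by the conditional mean of the output $y$. One would also like $V_y$ to be convex, or at least *quasi-convex*, that is, to have convex sublevel sets.

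For real outputs the first two demands leave almost no freedom. Caponnetto [5] showed that if every $V_y:\mathbb R\to\mathbb R$ is convex, and the mean minimizes the expected loss of every two-point distribution, then $V(f,y)=A(f-y)^2+B(y)$.

Two examples show what an extension of this theorem has to deal with. The first is the *Bregman loss*

$$(1)\qquad V(f,y)=\varphi(y)-\varphi(f)-\nabla\varphi(f)\cdot(y-f)$$

of a differentiable convex function $\varphi$. Its target is the mean, and on the real line it is quasi-convex for every $\varphi$. So for scalar outputs quasi-convexity singles out nothing.

The second is $V(f,y)=\|f-y\|^2$ for an arbitrary seminorm. Put $p=\|f-y_0\|$ and $q=\|f-y_1\|$. For $0\le\alpha\le1$ we have

$$(2)\qquad (1-\alpha)p^2+\alpha q^2\ \ge\ \alpha(1-\alpha)(p+q)^2\ \ge\ \alpha(1-\alpha)\|y_0-y_1\|^2,$$

with equality at $f=(1-\alpha)y_0+\alpha y_1$. So for vector outputs two-point distributions do not force a convex loss to be quadratic, or even of the form (1).

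We prove that squared seminorms and scalar Bregman losses are the only sources of examples. In particular, for losses that identify the mean uniquely, quasi-convexity is as restrictive as convexity from dimension two on.

The representation (1) of losses that target the mean goes back to Savage [11]; see [1, 2] for vector outputs. It uses distributions with more than two atoms. Bauschke and Borwein [3] characterized convexity of (1) in $f$ for smooth $\varphi$. Once (1) is available on all of $\mathbb R^d$, the convex case is easy, since letting $y\to\infty$ shows that $\nabla\varphi$ is affine. Fissler and Ziegel [7] study which losses are selected by order-sensitivity or by invariance, and Chelidze [6] showed that a squared norm which targets the mean of three-point distributions comes from an inner product. Here no representation, invariance or regularity is assumed. To our knowledge, rigidity under quasi-convexity is new even for smooth losses of the form (1).

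The idea of sending $y$ to infinity, and of passing from flat limit spheres to homothetic balls, comes from Busemann's characterizations of normed spaces among metric spaces [4]; see [8] for a related use of Busemann functions. His results do not apply here, since $V$ is not assumed to be symmetric or to come from a metric.

We now fix the setting. Let $E\neq\{0\}$ be a real vector space, of any dimension, and let $V:E\times E\to\mathbb R$. The basic hypothesis is

$$(3)\qquad \int y\,d\sigma(y)\in\operatorname{argmin}\int V_y\,d\sigma(y)\quad\text{for every probability measure $\sigma$ carried by at most two points.}$$

For convex losses on $\mathbb R$ this is the hypothesis of [5], because the one-point case follows by continuity.

Call $V$ *asymptotically quasi-convex* if, for all fixed $f,g\in E$ and $\theta\in[0,1]$,

$$(4)\qquad V_y\big((1-\theta)f+\theta g\big)\le\max\{V_y(f),V_y(g)\}+o(|y|)$$

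as $y\to\infty$ within any finite-dimensional subspace, where $|\cdot|$ is any norm on that subspace. No uniformity in $f,g,\theta$ is required. Call $V$ *asymptotically convex* if the same holds with $(1-\theta)V_y(f)+\theta V_y(g)$ in place of the maximum.

The consequence for regression, with a nonempty input set $X$, is the following. It is derived from Theorem 1 at the end of the note.

**Corollary 1.** *Suppose that for every finitely supported probability measure $\rho$ on $X\times E$ the regression function $x\mapsto\int y\,d\rho(y|x)$ minimizes $\int V(f(x),y)\,d\rho(x,y)$ over all $f:X\to E$. Suppose also that either*

*(i) $V$ is asymptotically convex, or*

*(ii) $\dim E\ge2$, $V$ is asymptotically quasi-convex, and $V_y$ has a unique minimizer for at least one $y$.*

*Then $V(f,y)=Q(f-y)+B(y)$ for a function $B$ and a positive semidefinite quadratic form $Q$, which is definite in case (ii). If the hypothesis on the regression function is replaced by (3), the same holds with $Q$ the square of a seminorm, which is a norm in case (ii).*

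For $E=\mathbb R$, case (i) under (3) already strengthens the theorem of [5], since convexity is needed only up to $o(|y|)$.

**Theorem 1.** *Let $V:E\times E\to\mathbb R$ satisfy (3). The following are equivalent.*

*(a) Every $V_y$ is quasi-convex.*

*(b) $V$ is asymptotically quasi-convex.*

*(c) For some function $B$, either*

$$(\mathrm I)\qquad V(f,y)=\|f-y\|^2+B(y)$$

*for a seminorm $\|\cdot\|$, or*

$$(\mathrm{II})\qquad V(f,y)=\varphi(\ell(y))-\varphi(\ell(f))-s(f)\,\ell(y-f)+B(y),$$

*where $\ell$ is a nonzero linear functional, $\varphi:\mathbb R\to\mathbb R$ is convex, $s(f)\in\partial\varphi(\ell(f))$ for all $f$, and $s$ is monotone along every line.*

*Conversely, every loss of the form (I) or (II) satisfies (3).*

We begin with the easy parts. A loss (I) is convex and satisfies (3) by (2). For a loss (II) and a measure with mean $m$, the expected loss at $f$ exceeds that at $m$ by
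$$\varphi(\ell(m))-\varphi(\ell(f))-s(f)\ell(m-f)\ge0 .$$
Moreover, with $\varphi^*$ the convex conjugate, $V_y(f)=\varphi^*(s(f))-s(f)\ell(y)$ plus a function of $y$. This is a convex function of $s(f)$, and $s$ is monotone along lines, so $V_y$ is quasi-convex. Thus (c) implies (a), and clearly (a) implies (b).

Under (b), the monotonicity of $s$ in (II) is automatic. Indeed, if $\ell(e)=1$, then

$$(5)\qquad V(f,te)-V(0,te)=-t\,\big(s(f)-s(0)\big)+(\text{a term independent of }t).$$

Letting $t\to\pm\infty$ in (4) shows that $-s$ and $s$ are both quasi-convex, which means that $s$ is monotone along lines.

It remains to prove that (b) implies (c). Until this is done we assume (3) and (b). After subtracting $V(y,y)$ we may also assume
$$V(y,y)=0,\qquad V\ge0.$$
We treat lines first, then planes, and then $E$. Standard facts on convex functions, including their differentiability almost everywhere, can be found in [10].

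The first lemma is Savage's representation. We include a proof because no regularity is available.

**Lemma 1.** *For $p\in E$ and $e\ne0$ there are a convex function $\varphi:\mathbb R\to\mathbb R$, unique up to an affine function, and subgradients $s(t)\in\partial\varphi(t)$, such that*
$$V(p+te,\,p+t'e)=\varphi(t')-\varphi(t)-s(t)(t'-t).$$

*Proof.* Identify the line with $\mathbb R$. A finitely supported probability measure with mean $m$ is a mixture of measures with mean $m$ and at most two atoms. To see this, subtract the largest possible multiple of such a measure carried by its support, and use induction. So (3) extends to all finitely supported measures on the line.

Let $\sigma,\sigma'$ be two such measures with the same mean $t_0$, and let $k>0$. For $|2m-t_0|<k$, let $\nu_m$ be the probability measure on $\{-k,k\}$ with mean $2m-t_0$. Then $(\sigma+\nu_m)/2$ has mean $m$, so
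$$G(m):=\tfrac12\int V(m,y)\,d(\sigma+\nu_m)(y)=\min_f\ \tfrac12\int V(f,y)\,d(\sigma+\nu_m)(y).$$
As a minimum of affine functions of $m$, $G$ is concave. It has the supergradient $(V(m,k)-V(m,-k))/2k$ at $m$, which does not depend on $\sigma$. Hence $G$ and its analogue for $\sigma'$ differ by a constant. Since $k$ is arbitrary, $\int V(m,y)\,d(\sigma-\sigma')(y)$ does not depend on $m\in\mathbb R$.

It follows that $V(f,\cdot)-V(0,\cdot)$ is affine, say equal to $y\mapsto c(f)-s(f)y$. Put $\varphi(y)=V(0,y)$. Then $\varphi(y)\ge s(f)y-c(f)$, with equality for $f=y$. Thus $\varphi$ is convex, $s(f)\in\partial\varphi(f)$, and $c(f)=s(f)f-\varphi(f)$. This gives the formula, and setting $t=0$ in it gives uniqueness. □

Write $\mu_{p,e}$ for the locally finite measure $\varphi''$. Moving $p$ along the line translates this measure, and replacing $e$ by $-e$ reflects it. Since $s(t)$ lies between the one-sided derivatives of $\varphi$ at $t$,

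$$(6)\qquad \int_{(0,t)}r\,d\mu_{p,e}(r)\ \le\ V(p+te,p)\ \le\ \int_{(0,t]}r\,d\mu_{p,e}(r),\qquad t>0.$$

So $t\mapsto V(p+te,p)$ is nondecreasing on $(0,\infty)$ and tends to $0$ as $t\to0$. Its right limits determine $\mu_{p,e}$ on $(0,\infty)$.

In the next three lemmas $V$ is restricted to an affine plane, which we identify with Euclidean $\mathbb R^2$.

**Lemma 2.** *For each unit vector $v$ there is a function $b_v:\mathbb R^2\to\mathbb R$, monotone along every line, with $b_{-v}=-b_v$ and the following property. If $x,f,g$ are distinct points lying in this order on a line that misses $y$, and $y-x=rv$ with $r>0$, then*

$$(7)\qquad V_y(g)-V_y(f)\ \ge\ r\,\big(b_v(g)-b_v(f)\big).$$

*Proof.* Fix $f\neq g$ such that $u=g-f$ is not parallel to $v$, and put $\Delta(y)=V_y(g)-V_y(f)$. For $y$ off the line through $f$ and $g$, write
$$y-f=h\,(v+au),\qquad y-g=h\,(v+a'u),\qquad a'=a-1/h .$$
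Let $I(y)$ be the closed interval with endpoints $a,a'$, and let $\delta(y)=\Delta(y)/h$. Every nondegenerate compact interval equals $I(y)$ for exactly two points $y$, one with each sign of $h$. We claim that

$$(8)\qquad \max I(y)<\min I(\tilde y)\quad\Longrightarrow\quad\delta(y)\ge\delta(\tilde y).$$

Consider first two points with $\max I(y)=\min I(\tilde y)$ and $h\tilde h<0$. Give them weights proportional to $1/|h|$ and $1/|\tilde h|$.

If $h>0>\tilde h$, then $a=\tilde a$ and the mean is $f$. So (3) gives $\Delta(y)/|h|+\Delta(\tilde y)/|\tilde h|\ge0$. If $h<0<\tilde h$, then $a'=\tilde a'$ and the mean is $g$, so the same sum is at most $0$. In both cases $\delta(y)\ge\delta(\tilde y)$.

To obtain (8), fill the gap between $I(y)$ and $I(\tilde y)$ with one or two adjacent intervals, choosing the corresponding points so that the signs of $h$ alternate.

Now let $v^\perp$ be $v$ rotated counterclockwise by a right angle, and put
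$$y_R=Rv+\sqrt R\,v^\perp .$$
Write $v^\perp=pv+qu$, where $q\neq0$. As $R\to\infty$ we have $h(\pm y_R)\sim\pm R$, and both endpoints of $I(\pm y_R)$ are asymptotic to $q/\sqrt R$. These intervals therefore shrink to $0$ from one side.

Suppose $q>0$. For each large $R$, the intervals $I(\pm y_{R'})$ eventually lie to the left of both intervals $I(\pm y_R)$. By (8),
$$\liminf_{R'\to\infty}\ \min_\pm\delta(\pm y_{R'})\ \ge\ \max_\pm\delta(\pm y_R).$$
Hence $\delta(y_R)$ and $\delta(-y_R)$ have a common limit $\kappa$. It is finite, by comparison with a fixed point whose interval lies in $(-\infty,0)$. The case $q<0$ is symmetric. In both cases $\Delta(\pm y_R)/R\to\pm\kappa$.

Consequently the limit
$$b_v(f)=\lim_{R\to\infty}\frac{V(f,y_R)-V(0,y_R)}{R}$$
exists for every $f$. When $f$ is parallel to $v$, pass from $0$ to $f$ through a point outside $\mathbb Rv$. Replacing $v$ by $-v$ replaces $y_R$ by $-y_R$, so $b_{-v}=-b_v$. By (4), both $b_v$ and $b_{-v}$ are quasi-convex, so $b_v$ is monotone along lines.

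Finally, in the situation of (7), $u=g-f$ is not parallel to $v$, and $x=f-\varepsilon u$ with $\varepsilon>0$. Then $y-f=r(v-(\varepsilon/r)u)$, so $h(y)=r$ and $I(y)\subset(-\infty,0)$. By (8), $\Delta(y)/r\ge\kappa=b_v(g)-b_v(f)$. □

For a point $y$ and $c>0$, let $C=\{z:V_y(y+z)\le c\}$, and let
$$N(z)=N_{y,c}(z)=\inf\{r>0:z/r\in C\}$$
be its gauge. By (6), $C$ is star-shaped and absorbing. So $N$ is finite and positively homogeneous, and
$$N(z)<1\ \Longrightarrow\ z\in C\ \Longrightarrow\ N(z)\le1.$$

**Lemma 3.** *Every $N_{y,c}$ is sublinear. Moreover, there are lines $T(z)$ through the origin, independent of $y$ and $c$ and satisfying $T(tz)=T(z)$ for $t\ne0$, such that*

$$(9)\qquad \ker\nabla N_{y,c}(z)=T(z)$$

*whenever $N_{y,c}$ is positive and differentiable at $z$.*

*Proof.* For sublinearity it is enough to show that $N\le1$ on the segment joining any $z,z'\in C$. This is clear if $z,z'$ are linearly dependent. Otherwise let $S$ be the segment from $f_1=y+z$ to $f_4=y+z'$.

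At most one point of $S$ has $V_y>c$. Indeed, suppose that $f_2,f_3$ are two such points, with $f_1,f_2,f_3,f_4$ in order. Take $x$ strictly between $f_2$ and $f_3$, and write $y-x=rv$. Since $b_v$ is monotone along $S$, either $b_v(f_4)\ge b_v(f_3)$ or $b_v(f_1)\ge b_v(f_2)$. Then (7) gives $V_y(f_4)>c$ or $V_y(f_1)>c$, a contradiction.

Let $y'\in S$ and $m=(1-\alpha)y+\alpha y'$ with $0<\alpha<1$. By (3) and $V\ge0$,
$$(1-\alpha)V_y(m)\le(1-\alpha)V_y(f)+\alpha V_{y'}(f)\qquad\text{for all }f.$$
Let $f\to y'$ in $S$, avoiding the exceptional point. By (6) the last term tends to $0$, so $V_y(m)\le c$. Letting $\alpha\to1$ gives $N(y'-y)\le1$, as required.

Next, for each $v$ there is a nonzero linear functional $\lambda_v$ such that $b_v$ is nondecreasing in every direction $u$ with $\lambda_v(u)>0$. If $b_v$ is constant, any functional will do. Otherwise, for some $\gamma$, the sets $\{b_v\le\gamma\}$ and $\{b_v>\gamma\}$ are nonempty, convex and complementary. Choose $\lambda_v$ separating them, with the larger values on the second set. A line with direction $u$, where $\lambda_v(u)>0$, starts in the first set and ends in the second. Being monotone on this line, $b_v$ is nondecreasing on it.

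We may arrange that $\lambda_{-v}=-\lambda_v$. Define $T(z)=\ker\lambda_v$ with $v=-z/|z|$.

Suppose that (9) fails at $z$, scaled so that $N(z)=1$. Since $\nabla N(z)\cdot z=1$, the functionals $\nabla N(z)$ and $\lambda_v$ are linearly independent. Choose $u$, not parallel to $z$, with
$$\nabla N(z)\cdot u<0<\lambda_v(u).$$
There are $t>0$ and $k>1$ with $kN(z+tu)<1$. By continuity there is then $t'\in(0,t)$ with $kN(z+t'u)>1$. So $f=y+k(z+t'u)$ and $g=y+k(z+tu)$ satisfy $V_y(g)\le c<V_y(f)$. But (7), with $x=y+kz$, gives $V_y(g)\ge V_y(f)$. □

**Lemma 4.** *On every plane, $V$ has the form (I) or (II), with $B=0$.*

*Proof.* Let $\mathcal N$ consist of the nonzero gauges $N_{y,c}$ and their reflections $z\mapsto N_{y,c}(-z)$. All of them are sublinear and satisfy (9). If $\mathcal N$ is empty, then $V=0$, so assume that it is not.

Let $N,N'\in\mathcal N$. At almost every point $z$ where both are positive, the functionals $\nabla N(z)/N(z)$ and $\nabla N'(z)/N'(z)$ have the same kernel, and both take the value $1$ at $z$. So they coincide. The locally Lipschitz function $\log(N/N')$ is therefore constant on each component of $\{N>0\}\cap\{N'>0\}$. By continuity, $N$ and $N'$ both vanish on the boundary of such a component. Hence, if a component of $\{N>0\}$ meets a component of $\{N'>0\}$, the two are equal, and $N/N'$ is constant there.

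Fix $N\in\mathcal N$ and a component $O$ of $\{N>0\}$. It is an open cone, and it contains an open half-plane $H=\{\ell>0\}$: take for $\ell$ a subgradient of $N$ at a point of $O$. Since $-O$ is a component for the reflection of $N$, there are two cases.

*Case A: $O=-O$.* A connected symmetric cone that contains $H$ and omits $0$ is all of $\mathbb R^2\setminus\{0\}$. So every member of $\mathcal N$ is a multiple of $N$. Applied to the reflection of $N$, this shows that $N$ is even, hence a norm.

*Case B: $O\cap(-O)=\emptyset$.* Then $O=H$. Every component belonging to a member of $\mathcal N$ meets $H$ or $-H$, and so equals one of them. Thus all gauges vanish on $\ker\ell$. Being sublinear, they depend on $z$ only through $\ell(z)$.

In both cases we use the following comparison, for nonzero vectors $e,e'$:

$$(10)\qquad N_{y,c}(e)=N_{y,c}(e')\ \text{ for all }c>0\quad\Longrightarrow\quad\mu_{y,e}=\mu_{y,e'}\ \text{ on }(0,\infty).$$

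To prove it, let $0<t<t'$. If $V_y(y+te)>V_y(y+t'e')$, then a value $c$ strictly between these two numbers gives $tN_{y,c}(e)\ge1\ge t'N_{y,c}(e')$, which is impossible. The same holds with $e$ and $e'$ exchanged. So $V_y(y+te)$ and $V_y(y+te')$ have the same right limits in $t$, and (6) proves (10).

In Case A, let $N(e)=1$. By (10) with $e'=-e$, the measure $\mu_{y,e}$ is symmetric about $0$. Moving $y$ along the line shows that it is symmetric about every point. It is therefore translation invariant, so $\mu_{y,e}=2A\,dt$ for some $A\ge0$. By (10), the constant $A$ is the same for any two intersecting lines, and hence for all lines. Now (6) gives $V(f,y)=A\,N(f-y)^2$, which is (I).

In Case B, $V(f,y)=0$ whenever $\ell(f)=\ell(y)$, because every gauge vanishes at $f-y$. Call a line *transversal* if $\ell$ is not constant on it. Parametrize each transversal line $L$ by the value of $\ell$, and let $\mu_L$ be its measure.

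If two transversal lines meet at $y$, then (10), applied on both sides of $y$, shows that their measures agree off the point $\ell(y)$. Given any transversal lines $L,L'$ and any $t_1\neq t_2$, the point of $L$ at level $t_1$ and the point of $L'$ at level $t_2$ are joined by a transversal line. So $\mu_L=\mu_{L'}$ off $\{t_1,t_2\}$. Using two disjoint pairs $\{t_1,t_2\}$, we get $\mu_L=\mu_{L'}$ everywhere.

By Lemma 1 there is thus a single convex $\varphi$ such that, on each transversal line $L$,
$$V(f,y)=\varphi(\ell(y))-\varphi(\ell(f))-s_L(f)\,\ell(y-f),\qquad s_L(f)\in\partial\varphi(\ell(f)).$$
Let $L,L'$ both pass through $f$. Take $y\in L$ and $y'\in L'$ with $\ell(y)=\ell(f)+1$ and $\ell(y')=\ell(f)-1$, and let $m$ be their midpoint. The points $y,m,y'$ lie on a transversal line, and $\ell(m)=\ell(f)$. So (3) gives
$$0\le V_y(f)+V_{y'}(f)-V_y(m)-V_{y'}(m)=s_{L'}(f)-s_L(f).$$
By symmetry, $s_L(f)$ does not depend on $L$. The resulting formula also holds when $\ell(f)=\ell(y)$, since both sides then vanish. Together with (5), this proves (II). □

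*Proof of Theorem 1.* We show that (b) implies (c). For $\dim E=1$ this follows from Lemma 1, so let $\dim E\ge2$. Any line and any point lie in a common plane. By Lemma 4 and the implication from (c) to (a), every $V_y$ is therefore quasi-convex on $E$.

Call a line *quadratic* if its measure is a multiple, possibly zero, of Lebesgue measure.

Suppose first that all lines are quadratic. On a plane of type (II) we then have $V(f,y)=A\,\ell(f-y)^2$, so every plane is of type (I). The points $f,y,f-y,0$ are coplanar, so $V(f,y)=V(f-y,0)$. The function $z\mapsto V(z,0)^{1/2}$ is a seminorm on every two-dimensional subspace, and hence on $E$. This is (I).

Suppose now that some line is not quadratic. After a translation we may assume that it is $\mathbb Re$, and that $\mu=\mu_{0,e}=\varphi''$ has no atom at $0$. Note that a plane containing a non-quadratic line is of type (II), with a functional that is not constant on that line. Put
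$$W=\{w\in E:\ V(tw,0)=0\ \text{ for all }t\in\mathbb R\}.$$
Since $t(w+w')$ is the midpoint of $2tw$ and $2tw'$, quasi-convexity shows that $W$ is a subspace. By (6) we have $e\notin W$, as otherwise $\mu$ would be zero.

In each two-dimensional subspace containing $e$, the kernel of the functional in (II) lies in $W$. Hence $E=W\oplus\mathbb Re$. Let $\ell$ be the functional with kernel $W$ and $\ell(e)=1$. The form (II) on these subspaces also gives

$$(11)\qquad \mu_{w,e}=\mu\quad\text{for all }w\in W.$$

Consider any plane parallel to $e$. It can be written as $\Pi=p+\mathbb Re+\mathbb Rw$ with $p,w\in W$ and $w\ne0$. By (11) it is of type (II). Take $p$ as origin, and let $\ell'$ and $\psi$ be its functional and its convex function, normalized by $\ell'(e)=1$.

The measure $\mu_{p+\tau w,e}$ is the second derivative of $t\mapsto\psi(t+\tau\ell'(w))$. By (11), $\psi''=\mu$, and $\mu$ is invariant under translation by $\tau\ell'(w)$ for every real $\tau$. Since $\mu$ is not a multiple of Lebesgue measure, $\ell'(w)=0$.

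So (II) holds on $\Pi$ with the functional $\ell$, the function $\varphi$, and some subgradients $s(f)$. These satisfy
$$s(f)=\varphi(\ell(f)+1)-\varphi(\ell(f))-V(f,f+e),$$
so they do not depend on $\Pi$. Any two points of $E$ lie in a plane parallel to $e$. Together with (5), this proves (II) on $E$. □

*Proof of Corollary 1.* Measures $\rho$ with a single input show that the mean minimizes the expected loss for every finitely supported $\sigma$. In particular (3) holds. We first use only (3). In both cases (i) and (ii), Theorem 1 applies.

In case (i), suppose that $V$ has the form (II). By (5) and asymptotic convexity, $s$ is both convex and concave, hence affine. Then $\varphi$ is a polynomial of degree at most two, and $V(f,y)=A\,\ell(f-y)^2+B(y)$ with $A\ge0$. So (I) holds.

In case (ii), the form (II) is excluded, because it makes $V_y$ minimal on all of $y+\ker\ell$. For the same reason, the seminorm in (I) must be a norm. This proves the last assertion of the corollary.

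It remains to show that $Q=\|\cdot\|^2$ is a quadratic form when three-point measures are also allowed. For norms this follows from [6]; here is a direct argument. Restrict $Q$ to a two-dimensional subspace. The average of the point masses at $a$, $b$ and $-a-b$ has mean $0$, so
$$\nabla Q(a)+\nabla Q(b)=\nabla Q(a+b)\quad\text{for almost all }(a,b).$$
Integrating against a smooth compactly supported density in $b$ shows that $\nabla Q$ agrees almost everywhere with a continuous map $J$. This map is additive, hence linear. By Euler's identity and continuity, $Q(a)=\frac12J(a)\cdot a$. So $Q$ satisfies the parallelogram law on $E$, and it is a quadratic form by the Jordan–von Neumann theorem [9]. □

As a special case, let $d\ge2$ and let $\varphi:\mathbb R^d\to\mathbb R$ be differentiable and strictly convex. Then the sublevel sets in $f$ of the Bregman loss (1) are all convex only if $\varphi$ is a quadratic polynomial.

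We close by checking that two of the hypotheses cannot be relaxed. First, $o(|y|)$ in (4) cannot be replaced by $\eta|y|+O(1)$ for any $\eta>0$. On $\mathbb R^d$, the Bregman loss of $|y|^2+\varepsilon\cos y_1$, with $0<\varepsilon<2$, is
$$|f-y|^2+\varepsilon\big(\cos y_1-\cos f_1+(y_1-f_1)\sin f_1\big).$$
It has the mean as its unique target, and it violates the convexity inequality by at most $2\varepsilon|y|+O(1)$. It is not of the form (I), and for $d\ge2$ it is not of the form (II) either.

Second, the loss must be defined on the whole space. Every proper convex subset of $\mathbb R^d$ lies, in suitable affine coordinates, in the half-space $\{y_d>0\}$. On that half-space the loss
$$\sum_{i<d}(f_i-y_i)^2+f_d-y_d\log f_d$$
is convex and has the mean as its unique target, but it is not quadratic.
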